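# A Short Convergence Proof for Xu's Smoothing Method for Minimax Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Xu's global convergence theorem for the exponential smoothing Newton method. The algorithm and the assumptions are unchanged: the max function is coercive, and the smoothed Hessians are uniformly bounded and uniformly positive definite on a level set. The proof shows that one fixed step size passes the line search test at every iteration. Under the same assumptions, and with at least two component functions, the resulting descent inequality also gives R-linear convergence of the whole sequence.

**Keywords:** minimax, exponential smoothing, Armijo line search, global convergence

## 1. Introduction

Let $f_1,\dots,f_m:\mathbb R^n\to\mathbb R$ be twice continuously differentiable. The finite minimax problem is

$$\text{minimize } f(x),\qquad f(x)=\max_{i=1,\dots,m}f_i(x). \tag{1}$$

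Since $f$ need not be differentiable, it is often replaced by

$$f(x,\mu)=\mu\ln\sum_{i=1}^m\exp\left(\frac{f_i(x)}{\mu}\right),\qquad \mu>0, \tag{2}$$

which goes back to the exponential penalty of Kort and Bertsekas [5]. Xu [8] takes one damped Newton step on $f(\cdot,\mu)$ and then multiplies $\mu$ by a fixed factor less than one. Polak, Royset and Womersley [7] adjust the parameter by a feedback rule instead.

The main result of [8] is its Theorem 3.1. It assumes coercivity and two-sided Hessian bounds that are uniform in $\mu$, and concludes that the iterates have a limit point and that all their limit points are stationary. The original proof is the only one we know. It compares two sequences of merit values through an expansion in $\mu$, bounds the Newton directions, and distinguishes two cases for the step sizes. It then extracts a limiting direction, passes to the limit in a rejected line search test, and identifies a joint limit of gradients in $(x,\mu)$ with a limit in $\mu$ alone.

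In this paper we prove the same theorem without any of these steps. Along a Newton direction, the slope of the merit function cannot rise to the slope of the Armijo line before the step size reaches a fixed positive value. The step sizes are therefore bounded away from zero, and the theorem follows from one descent inequality.

The tools are classical. Following a line until the slope first reaches a given fraction of its initial value is the Curry–Altman device; see Ortega and Rheinboldt [6]. Lower bounds on Armijo steps are standard for damped Newton methods with a fixed objective [1, Section 9.5]. Taking a limit of the smoothing weights is the usual gradient consistency argument [2, 3]. In recent related work, Zhao [9, Sections 6–8] combines an Armijo bound that is uniform in the smoothing parameter with a limit of weights. That work treats a different algorithm, with hyperbolic smoothing and inner iterations, and obtains its bound from a global quadratic majorant. Our contribution is to apply the classical tools directly to Xu's iteration, in which the merit function changes at every step and the Hessian is controlled only on a level set.

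Section 2 proves the facts about $f(x,\mu)$ that we need. Section 3 contains the algorithm, the proof of the theorem, and a corollary on the rate of convergence. An example in Section 4 shows how restrictive the Hessian assumption is, and Section 5 closes with some remarks.

## 2. The smoothing function and its weights

A point $\bar x$ is called *stationary* for (1) if some $y\in\mathbb R^m$ satisfies

$$y\ge0,\qquad \sum_{i=1}^m y_i=1,\qquad \sum_{i=1}^m y_i\nabla f_i(\bar x)=0, \tag{3}$$

$$y_i=0\quad\text{whenever } f_i(\bar x)<f(\bar x). \tag{4}$$

The multipliers will be limits of the positive weights

$$\lambda_i(x,\mu)=\exp\left(\frac{f_i(x)-f(x,\mu)}{\mu}\right).$$

By (2) and the chain rule, $f(\cdot,\mu)$ is twice continuously differentiable, and

$$\sum_{i=1}^m\lambda_i(x,\mu)=1,\qquad \nabla_xf(x,\mu)=\sum_{i=1}^m\lambda_i(x,\mu)\nabla f_i(x). \tag{5}$$

The next fact is the monotonicity of $\ell_p$ norms [4], with its usual proof.

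**Proposition 2.1.** *If $0<\nu\le\mu$, then $f(x)\le f(x,\nu)\le f(x,\mu)$ for all $x$.*

**Proof:** For the first inequality, keep only the largest term of the sum in (2). The second follows from

$$\exp\left(\frac{f(x,\nu)-f(x,\mu)}{\nu}\right)=\sum_{i=1}^m\lambda_i(x,\mu)^{\mu/\nu}\le\sum_{i=1}^m\lambda_i(x,\mu)=1.\qquad\square$$

## 3. The algorithm and the convergence proof

We state the method of [8] without its optional stopping test, since the theorem concerns the infinite sequence of iterates.

**Xu's Algorithm**

**Step 0** (Data). Take $x^0\in\mathbb R^n$, $\mu_0>0$ and $\beta,\sigma,\rho\in(0,1)$, and set $k=0$.

**Step 1** (Newton direction). Compute $\Delta x^k$ from

$$\nabla_x^2f(x^k,\mu_k)\,\Delta x^k=-g^k,\qquad\text{where } g^k=\nabla_xf(x^k,\mu_k). \tag{6}$$

**Step 2** (Line search). Let $t_k$ be the largest $t\in\{1,\rho,\rho^2,\dots\}$ for which

$$f(x^k+t\Delta x^k,\mu_k)\le f(x^k,\mu_k)+\sigma t\,(g^k)^T\Delta x^k. \tag{7}$$

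**Step 3** (Update). Set $x^{k+1}=x^k+t_k\Delta x^k$ and $\mu_{k+1}=\beta\mu_k$. Increase $k$ by one and go to Step 1.

The line search in [8] can also be read as starting from $t=\rho$. Everything below holds for both readings.

Write

$$v_k=f(x^k,\mu_k),\qquad L=\{x\mid f(x)\le v_0\}.$$

The two assumptions are those of [8].

**Assumption (A):** $f(x)\to+\infty$ as $\|x\|\to\infty$.

**Assumption (B):** For some $c_1,c_2>0$,

$$c_1\|z\|^2\le z^T\nabla_x^2f(x,\mu)z\le c_2\|z\|^2\qquad\text{for all } z\in\mathbb R^n,\ x\in L,\ 0<\mu\le\mu_0.$$

Fix once and for all a trial step size $s\in\{\rho,\rho^2,\dots\}$ so small that

$$s\,c_2<(1-\sigma)c_1. \tag{8}$$

**Lemma 3.1.** *Let (B) hold, and suppose that the algorithm has reached $x^k$ with $v_k\le v_0$. Then iteration $k$ is well defined, $t_k\ge s$, and*

$$v_{k+1}\le v_k-\sigma s c_1\|\Delta x^k\|^2. \tag{9}$$

**Proof:** Since $f(x^k)\le v_k\le v_0$, we have $x^k\in L$. By (B), equation (6) has a unique solution $d=\Delta x^k$. If $d=0$, the first trial step is accepted and (9) follows from Proposition 2.1. Otherwise put $h(t)=f(x^k+td,\mu_k)$. By (6) and (B),

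$$h'(0)=(g^k)^Td\le-c_1\|d\|^2<0.$$

We claim that $h'(t)<\sigma h'(0)$ for all $t\in[0,s]$. This holds at $t=0$, so if the claim fails, there is a first $T\in(0,s]$ with $h'(T)=\sigma h'(0)$. On $[0,T]$ the function $h$ decreases, and hence $f(x^k+td)\le h(t)\le h(0)\le v_0$. This segment therefore lies in $L$, and (B) gives $h''\le c_2\|d\|^2$ on $[0,T]$. Consequently

$$(1-\sigma)c_1\|d\|^2\le-(1-\sigma)h'(0)=h'(T)-h'(0)\le s\,c_2\|d\|^2,$$

which contradicts (8) and proves the claim.

Integration over $[0,s]$ now shows that $t=s$ satisfies (7). So $t_k$ exists and $t_k\ge s$. By Proposition 2.1 and (7),

$$v_{k+1}\le h(t_k)\le v_k+\sigma t_kh'(0)\le v_k-\sigma sc_1\|d\|^2.\qquad\square$$

We can now prove the main theorem of [8].

**Theorem 3.1** (Xu [8]). *Under (A) and (B), the algorithm generates a well-defined sequence $\{x^k\}$, and*

(1) *$\{x^k\}$ has at least one limit point;*

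(2) *each limit point of $\{x^k\}$ is stationary for the minimax problem.*

**Proof:** (1) By Lemma 3.1 and induction, every iteration is well defined and $f(x^k)\le v_k\le v_0$. Thus $\{x^k\}$ lies in $L$, which is compact by (A) and the continuity of $f$.

(2) The sequence $\{v_k\}$ is nonincreasing and bounded below by $\min_L f$. Hence (9) gives $\Delta x^k\to0$, and by (6) and (B),

$$\|g^k\|\le c_2\|\Delta x^k\|\to0. \tag{10}$$

Let $\bar x$ be a limit point. The weights lie in $[0,1]$, so there is a subsequence along which $x^k\to\bar x$ and each $\lambda_i(x^k,\mu_k)$ has a limit $y_i$. Taking limits in (5) and using (10), we obtain (3). If $f_i(\bar x)<f(\bar x)$, then along this subsequence Proposition 2.1 and $\mu_k\to0$ give

$$\lambda_i(x^k,\mu_k)\le\exp\left(\frac{f_i(x^k)-f(x^k)}{\mu_k}\right)\to0,$$

which proves (4). $\square$

The proof of Xu's theorem is now complete. Because (9) has an explicit constant, it also bears on the local behavior of the method, which was left open in [8]. The standard strong convexity argument gives the following.

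**Corollary 3.1.** *Let (A) and (B) hold, and let $m\ge2$. Then the whole sequence $\{x^k\}$ converges to a stationary point $\bar x$, and $\|x^k-\bar x\|^2=O(q^k)$ for some $q\in(0,1)$.*

**Proof:** Let $\bar x$ be a limit point, and put $e_k=v_k-f(\bar x)$ and $r_k=\|x^k-\bar x\|$. Since $v_k\ge v_j\ge f(x^j)$ for $j\ge k$, we have $e_k\ge0$. As $m\ge2$, all weights are less than one, so the second inequality of Proposition 2.1 is strict for $\nu<\mu$. Hence $f(\bar x)\le v_1<f(x^1,\mu_0)\le v_0$, and $L$ contains a closed ball $U$ with center $\bar x$ and radius $2\delta>0$.

If $x^k\in U$, then (2), Taylor's theorem and (B) give

$$f(\bar x)+\mu_k\ln m\ge f(\bar x,\mu_k)\ge v_k-\|g^k\|r_k+\frac{c_1}{2}r_k^2\ge v_k-\frac{\|g^k\|^2}{c_1}+\frac{c_1}{4}r_k^2.$$

With $K=c_2^2/(\sigma sc_1^2)$, it follows from (9) and (10) that

$$e_k+\frac{c_1}{4}r_k^2\le K(e_k-e_{k+1})+\mu_k\ln m. \tag{11}$$

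The right side tends to zero, as does $\|x^{k+1}-x^k\|$. So for large $k$, the inclusion $x^k\in U$ implies $r_k\le\delta$ and then $x^{k+1}\in U$. Since the sequence visits $U$ infinitely often, (11) holds for all large $k$.

Using $e_{k+1}\le e_k$ in (11), we get $(K+1)e_{k+1}\le Ke_k+\mu_0\beta^k\ln m$ for these $k$. Therefore $e_k=O(q^k)$ whenever $\max\{\beta,K/(K+1)\}<q<1$, and (11) gives $r_k^2=O(q^k)$. $\square$

## 4. An example

Assumption (B) is restrictive, because its upper bound must persist as $\mu\to0$.

**Example 1.** Let $n=1$, $f_1(x)=x^2+x$ and $f_2(x)=x^2-x$. Then

$$f(x)=x^2+|x|,\qquad \nabla_xf(x,\mu)=2x+\tanh(x/\mu),\qquad \nabla_x^2f(0,\mu)=2+\frac1\mu.$$

Both components are strongly convex and (A) holds. However, $0\in L$ for every starting point, so (B) fails.

Thus (B) does not follow from strong convexity of the components, although this implication is used in the proof of [8, Theorem 3.2]. That theorem is a separate statement from the one proved here, and we make no claim about its conclusion.

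## 5. Concluding remarks

We have derived Xu's convergence theorem, under its original assumptions, from the single descent inequality (9). The proof also bounds the number of backtracking steps per iteration by $\ln s/\ln\rho$. Lemma 3.1 and Theorem 3.1 use only that the positive parameters $\mu_k$ decrease to zero, so they hold for any such schedule. The geometric schedule enters only in Corollary 3.1. The behavior of the method when (B) fails is not settled by this paper.

## References

1. S. Boyd and L. Vandenberghe, Convex Optimization, Cambridge University Press: Cambridge, 2004.
2. J.V. Burke, T. Hoheisel and C. Kanzow, "Gradient consistency for integral-convolution smoothing functions," Set-Valued and Variational Analysis, vol. 21, pp. 359–376, 2013.
3. X. Chen, "Smoothing methods for nonsmooth, nonconvex minimization," Mathematical Programming, vol. 134, pp. 71–99, 2012.
4. G.H. Hardy, J.E. Littlewood and G. Pólya, Inequalities, 2nd ed., Cambridge University Press: Cambridge, 1952.
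5. B.W. Kort and D.P. Bertsekas, "A new penalty function method for constrained minimization," in Proceedings of the 1972 IEEE Conference on Decision and Control, New Orleans, 1972.
6. J.M. Ortega and W.C. Rheinboldt, Iterative Solution of Nonlinear Equations in Several Variables, Academic Press: New York, 1970.
7. E. Polak, J.O. Royset and R.S. Womersley, "Algorithms with adaptive smoothing for finite minimax problems," Journal of Optimization Theory and Applications, vol. 119, pp. 459–484, 2003.
8. S. Xu, "Smoothing method for minimax problems," Computational Optimization and Applications, vol. 20, pp. 267–279, 2001.
9. W. Zhao, "Preconditioned three-term conjugate gradient framework for nonconvex finite minimax problems," arXiv:2609.13754, 2026.
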